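# How unbiased can scores from contests be?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Schnakenberg and Penn (2013) score teams from contests of any size and state that their scores, normalized to sum to one, are unbiased. We show that this is false and determine how close any scoring rule can come. We assume independent contests obeying Luce's axiom, repeat a fixed schedule $m$ times, and measure bias in the worst case over all positive scores. An unbiased rule exists only if some contest includes every team with equal entries. Otherwise the least possible bias is at least $\frac12e^{-m\Gamma}$ and equals $e^{-m\Gamma+o(m)}$, where $\Gamma$ solves an explicit minimization problem determined by the schedule. If each pair of teams meets exactly once, with single entries and no contest containing all teams, then $e^\Gamma=17+12\sqrt2$, whatever the number of teams and the sizes of the contests. These schedules permit exactly unbiased scores after a random number of repetitions that exceeds $m$ with probability $O(e^{-2m})$. For bounded rules, 2 is the largest exponent valid for all of them.

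## 1. INTRODUCTION

Scores are meant to remove the effect of a schedule. A student who takes hard classes, or a candidate who is rated alongside popular rivals, should not be penalized for the company they keep. Schnakenberg and Penn (2013) pursue this goal by finding scores under which each team's expected winnings, computed from Luce's (1959) axiom, equal its actual winnings. Normalized to sum to one, these scores predict the shares in a hypothetical contest among all teams. Their Theorem 3 states that the normalized scores are consistent and unbiased. Unbiasedness would be a strong guarantee, since no team could then gain in expectation from its place in the schedule.

A small example shows that the guarantee fails. Three teams are equally strong. Team 2 meets Team 1 once and Team 3 once. In each contest a fair coin decides who receives three quarters of the prize, and the other team receives the rest. The scores always exist, and they are as follows.

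| Shares of Teams 1 and 3 | Score of 1 | Score of 2 | Score of 3 |
|---|---|---|---|
| 3/4, 3/4 | 3/7 | 1/7 | 3/7 |
| 3/4, 1/4 | 9/13 | 3/13 | 1/13 |
| 1/4, 3/4 | 1/13 | 3/13 | 9/13 |
| 1/4, 1/4 | 1/5 | 3/5 | 1/5 |
| Expected score | 159/455 | 137/455 | 159/455 |

Team 2 loses about a tenth of its true score because of its position. The proof of their Theorem 3 passes an expectation through the nonlinear map from winnings to scores.

One might hope that a different rule would deliver the guarantee. We show that none does unless the contest among all teams is actually held, and we find the exact exponential rate at which bias can be removed by repeating any given schedule. The answer is particularly simple for round robins. Each repetition divides the least possible bias, asymptotically, by $17+12\sqrt2\approx33.97$. The factor is the same for three teams playing in pairs, a thousand teams playing in pairs, and sixteen teams playing twenty heats of four.

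Section 3 proves the general result (Theorems 1 and 2). Section 4 applies it to incomplete schedules and to round robins (Theorem 3). Section 5 lets the number of repetitions be random, which makes exact unbiasedness possible, and determines for complete schedules of paired contests how rarely a long wait can be required (Theorem 4).

## 2. PREVIOUS APPROACHES TO BIAS AND EXACT SAMPLING

Firth's (1993) correction removes the leading term in the bias of a maximum likelihood estimator. For paired comparisons, Wang, Shah and Ravi (2020) study bias as a measure of fairness. With $n$ teams, $m$ games per pair and log-scores in a fixed bounded interval, they estimate log-scores with bias $O(\log(nm)/(nm))$. These results concern particular estimators. We bound the bias of all estimators of normalized scores, allowing contests of any size, multiple entries and arbitrarily unequal teams.

That the least possible bias is a problem of polynomial approximation is familiar from entropy estimation (Paninski, 2003; Wu and Yang, 2016). That approximation rates are governed by complex singularities is the principle of the Bernstein–Walsh–Siciak theorem (Siciak, 1962). Our function $G$ below is the known extremal function of a simplex, and our curves and test polynomials adapt constructions from that theory (Lundin, 1985; Baran, 1992). The new difficulty is that the probabilities in overlapping contests are tied together by Luce's axiom. We show that one curve of score vectors is extremal for all contests at once, so that their contributions add.

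A second literature asks for exact samples from a random amount of data. Fotakis, Kalavasis and Tzamos (2022) use comparisons to draw a team with probability exactly proportional to its score, and bound the expected number of comparisons. Morina et al. (2022) treat general rational functions of the probabilities of a die. Nacu and Peres (2005) connect exponential tails for the sample size with analyticity. Section 5 makes their analytic continuation argument sharp for paired contests.

## 3. THE MODEL

There are $n\ge2$ teams and a *schedule* of $b$ contests. A contest $B$ is a set of at least two teams, in which team $i$ has $t_i(B)>0$ entries. For a real or complex vector $z$, write

$$z(B)=\sum_{i\in B}t_i(B)z_i,\qquad P_z(i,B)=\frac{t_i(B)z_i}{z(B)}.$$

The true scores $v$ lie in $\Delta=\{v:v_i>0,\ \sum_iv_i=1\}$. In a *season*, each contest is played once. Its outcome is a division of a unit prize with mean $P_v(\cdot,B)$, and all outcomes are independent. Two teams *meet* if some contest contains both. A *grand contest* contains all teams with equal entries.

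A *rule* maps the outcomes of $m$ seasons to a vector in $\mathbb R^n$. It is *proper* if that vector is always nonnegative and sums to one. A proper rule can also be read as a lottery for choosing a champion.

We want guarantees valid for every distribution of outcomes with the given means, and for this it suffices to study winner-take-all contests. These are a special case, so lower bounds for them apply. Conversely, given divided prizes, draw a notional winner of each contest with probabilities equal to the shares, and average a winner-take-all rule over these draws. This preserves its expectation and properness and does not increase its variance.

Accordingly, let $\Omega$ be the set of possible lists of winners in one season. The *bias* of a rule $h:\Omega^m\to\mathbb R^n$ is

$$\sup_{v\in\Delta}\sum_i|\mathbb E_vh_i-v_i|,$$

and $\beta_m$ is the infimum of the bias over all rules. Implied constants below may depend on the schedule and on fixed parameters, but not on $m$ or $v$.

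Contests depend only on ratios of scores, and the obstacle to unbiasedness is the division by $\sum_iv_i$. We therefore examine complex score vectors whose sum vanishes.

**Definitions.** For a complex vector $x$ whose coordinates sum to one, let $G(x)=\operatorname{arccosh}\sum_i|x_i|$. Let $D$ be the set of $z\in\mathbb C^n$ with every $z_i$ and every $z(B)$ nonzero, and let $Z=\{z\in D:\sum_iz_i=0\}$. Put

$$G_B(z)=G(P_z(\cdot,B))=\operatorname{arccosh}\frac{\sum_{i\in B}t_i(B)|z_i|}{|z(B)|},\qquad \Gamma=\inf_{z\in Z}\sum_BG_B(z),$$

with $\Gamma=\infty$ if $Z$ is empty.

**Lemma 1** *$\Gamma=\infty$ if and only if there is a grand contest, and $\Gamma=0$ if and only if some pair of teams never meets.*

*Proof:* The hyperplane $\sum_iz_i=0$ is not a finite union of proper subspaces. Thus $Z$ is empty exactly when some $z(B)$ vanishes on the whole hyperplane, which means that $B$ is a grand contest.

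If $i$ and $j$ never meet, take $z_i=1$, $z_j=-1-(n-2)\varepsilon$ and all other coordinates equal to $\varepsilon$. Every $G_B(z)$ tends to zero as $\varepsilon\downarrow0$.

Suppose that every pair meets. Scale $z\in Z$ so that a coordinate of largest modulus is $z_i=1$. Some $j$ then has $|z_j|\le1$ and $\operatorname{Re}z_j\le-1/(n-1)$. For a contest $B$ containing both teams,

$$\sum_{k\in B}t_k(B)|z_k|-|z(B)|\ \ge\ t_i(B)+t_j(B)|z_j|-|t_i(B)+t_j(B)z_j|.$$

The right side is bounded away from zero by compactness, and $|z(B)|$ is bounded above. Hence $\max_BG_B(z)$ is bounded away from zero on $Z$. □

### 3.1. *A lower bound for every schedule*

Each $z\in Z$ determines a closed curve of real score vectors. We show that every rule is biased somewhere on this curve.

**Theorem 1** *For every schedule and every $m\ge1$, $\beta_m\ge\frac12e^{-m\Gamma}$.*

*Proof:* Fix a rule $h$ and $z\in Z$. Put $r_i=|z_i|$, scaling $z$ so that $\sum_ir_i=1$. For complex $u\ne0$ define

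$$q_i(u)=z_i+2r_iu+\bar z_iu^2,\qquad v_i(u)=\frac{q_i(u)}{2u}.$$

When $|u|=1$, we have $v_i(u)=r_i+\operatorname{Re}(z_i\bar u)\ge0$ and $\sum_iv_i(u)=1$. Thus $v(u)\in\Delta$ at all but finitely many points of the unit circle. Moreover $P_{v(u)}(i,B)=t_i(B)q_i(u)/q_B(u)$, where

$$q_B(u)=z(B)+2r(B)u+\overline{z(B)}\,u^2 .$$

If $G_B(z)=0$, the $z_i$ with $i\in B$ share an argument, so these probabilities do not depend on $u$. Otherwise the roots of $q_B$ have moduli $e^{-G_B(z)}$ and $e^{G_B(z)}$. Call the smaller root $u_B$, and set

$$F(u)=\prod_{B:\,G_B(z)>0}\left(\frac{u-u_B}{1-\bar u_Bu}\right)^m.$$

Then $|F|=1$ on the circle and $|F(0)|=\exp(-m\sum_BG_B(z))$.

The expectation $f_i(u)=\mathbb E_{v(u)}h_i$ is a linear combination of products containing $m$ probabilities from each contest. It is therefore a rational function whose poles in the closed unit disk are cancelled by $F$. Consequently $uF(u)(f_i(u)-v_i(u))$ is holomorphic on that disk, with value $-F(0)z_i/2$ at zero. The mean value property gives

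$$\frac1{2\pi}\int_0^{2\pi}|f_i(e^{\mathrm i\theta})-v_i(e^{\mathrm i\theta})|\,d\theta\ \ge\ \frac{r_i}2\exp\Big(-m\sum_BG_B(z)\Big).$$

Sum over $i$ and optimize over $z$. □

**Corollary 1** *An unbiased rule using a fixed number of seasons exists if and only if there is a grand contest.*

*Proof:* The outcome of a grand contest is itself unbiased. Otherwise apply Lemma 1 and Theorem 1. □

### 3.2. *The exponent cannot be improved*

We build a matching rule in three steps. Lemma 2 gives statistics whose expectations are proportional to $v$. Lemma 3 gives a condition under which the unknown factors of proportionality can be divided out by a rapidly convergent series. Lemma 4 supplies the test functions needed to check that condition.

An *array* is a collection $p$ of complex numbers $p(i,B)$ with $\sum_{i\in B}p(i,B)=1$ for each $B$. We define $\Pr_p$ and $\mathbb E_p$ by the usual polynomial formulas for independent contests, and put $G_B(p)=G(p(\cdot,B))$. A subscript $z$ stands for the array $P_z$.

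The first step is a version of the reversal of paths that underlies the Markov chain tree theorem. A three-team instance appears in Fotakis, Kalavasis and Tzamos (2022).

**Lemma 2** *Suppose that every pair meets. For each $\omega\in\Omega$ there are a team $\ell=\ell(\omega)$ and a nonnegative function $s^\omega:\Omega\to\mathbb R^n$ such that $s^\omega_\ell(\omega)=1$ and*

$$\mathbb E_zs_i^\omega=\Pr\nolimits_z(\omega)\,z_i/z_\ell\qquad\text{for all } i\text{ and all }z\in D.$$

*If a team wins all of its contests in $\omega$, that team is $\ell(\omega)$.*

*Proof:* Draw an arrow from each participant in a contest to its winner under $\omega$, allowing loops. Any two teams have arrows to a common team. By induction, some team $\ell$ can be reached from every team. At most one team wins all of its contests, and such a team qualifies, so we choose it when it exists.

Take a shortest path from $i$ to $\ell$. Its arrows come from distinct contests, since their winners are distinct. Award each of these contests to the tail of its arrow, and call the resulting season $\omega^i$. Team $i$ has gained a win from $\ell$, and all other totals are unchanged. Hence $\Pr_z(\omega^i)=\kappa_i\Pr_z(\omega)z_i/z_\ell$ for a constant $\kappa_i>0$. Let $s_i^\omega$ be the indicator of $\omega^i$ divided by $\kappa_i$. For $i=\ell$, take $\omega^\ell=\omega$ and $\kappa_\ell=1$. □

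For $v\in\Delta$ put $\tau_\omega(v)=\mathbb E_v\sum_is_i^\omega$. This function is bounded, and $\mathbb E_vs^\omega=\tau_\omega(v)\,v$.

Fix $R\ge1$ and $Q>0$. For $k\ge0$, give a function $g:\Omega^k\to\mathbb C$ the weight

$$w(g)=\max\Big\{R^k\sup_{v\in\Delta}|\mathbb E_vg|,\ \ Q^k\max|g|\Big\}.$$

Let $\mathscr P$ be the closure of $\{P_z:z\in Z\}$ in the space of arrays. Call $(R,Q)$ *separating* if for every $p\in\mathscr P$ there are $k$ and $g:\Omega^k\to\mathbb C$ with $|\mathbb E_pg|>w(g)$.

The next argument follows Gelfand's proof of Wiener's lemma and uses two standard facts. First, every proper ideal of a commutative unital complex Banach algebra is annihilated by a unital homomorphism $\chi$ into $\mathbb C$, and $|\chi(f)|\le\|f\|$ (Rudin, 1991, Chapters 10–11). Second, the image of a complex algebraic variety under a regular map has the same closure in the Zariski and Euclidean topologies (Mumford, 1999, Sections I.8 and I.10).

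**Lemma 3** *Suppose that every pair meets and $(R,Q)$ is separating. There are functions $g_{\omega,k}:\Omega^k\to\mathbb R$ with $\sum_{\omega,k}w(g_{\omega,k})<\infty$ and*

$$\sum_{\omega\in\Omega}\tau_\omega(v)\sum_{k\ge0}\mathbb E_vg_{\omega,k}=1\qquad\text{for all }v\in\Delta.\tag{1}$$

*Proof:* Consider the complex algebra of functions on $\Delta$ generated by the $P_v(i,B)$. Each member $f$ is a finite sum of expectations $\mathbb E_vg$. Let $\|f\|$ be the infimum of $\sum w(g)$ over such representations. Since $R\ge1$, we have $\|f\|\ge\sup|f|$, so this is a norm with $\|1\|=1$. Multiplying statistics computed on disjoint seasons shows that $\|ff'\|\le\|f\|\|f'\|$.

Let $\mathscr A$ be the completion. Evaluation at $v$ extends continuously to $\mathscr A$. Every element of $\mathscr A$ is a series of expectations with summable weights. Collecting terms that use equally many seasons writes it as $\sum_k\mathbb E_vg_k$ with $g_k:\Omega^k\to\mathbb C$ and $\sum_kw(g_k)<\infty$. It thus suffices to show that the $\tau_\omega$ generate the unit ideal of $\mathscr A$, and then to take real parts.

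Suppose that they do not. Choose $\chi$ annihilating all of them, and define an array by $p(i,B)=\chi(P_v(i,B))$. For every $g$ we have $|\mathbb E_pg|=|\chi(\mathbb E_vg)|\le w(g)$, so $p\notin\mathscr P$. We obtain a contradiction by showing that $p\in\mathscr P$.

A polynomial vanishing on $\{P_z:z\in D\}$ gives the zero element of $\mathscr A$, so it vanishes at $p$. By the second standard fact, $p=\lim_aP_{z^a}$ for a sequence $z^a\in D$. After rescaling and passing to a subsequence, there is a team $j$ with $z_j^a=1$ and $|z_i^a|\le1$ for all $i$ and $a$.

Since $z^a(B)$ is bounded, $p(j,B)\ne0$ whenever $j\in B$. Choose $\omega$ so that $j$ wins all of its contests and every other contest is won by a team with $p(i,B)\ne0$. Then $\Pr_p(\omega)\ne0$ and $\ell(\omega)=j$. Writing $\varepsilon_a=\sum_iz_i^a$, Lemma 2 gives

$$0=\chi(\tau_\omega)=\lim_a\Pr\nolimits_{z^a}(\omega)\,\varepsilon_a .$$

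Thus $\varepsilon_a\to0$. Replace $z_j^a$ by $1-\varepsilon_a$. The coordinates now sum to zero, and each $z^a(B)$ with $j\in B$ is multiplied by $1-\varepsilon_aP_{z^a}(j,B)$, which tends to one. The modified vectors eventually lie in $Z$, and their arrays still converge to $p$. □

**Lemma 4** *Let $p$ be an array, let $\alpha_B\in[0,1]$ be rational, and let $\varepsilon>0$. There are $m\ge1$ and $g:\Omega^m\to\mathbb C$ such that*

$$\sup_{v\in\Delta}|\mathbb E_vg|\le1,\qquad |\mathbb E_pg|\ge e^{m(\sum_B\alpha_BG_B(p)-\varepsilon)},\qquad \max|g|\le2^{m\sum_B\alpha_B^2}e^{m\varepsilon}.$$

*Proof:* We first treat one contest $B$. For $x\in\mathbb C^B$ summing to one, write any choice of coordinatewise square roots as $\sqrt x=\xi+\mathrm i\eta$ with $\xi,\eta$ real. In Euclidean norm,

$$|\xi|^2-|\eta|^2=1,\qquad \xi\cdot\eta=0,\qquad |\xi|^2+|\eta|^2=\cosh G(x),$$

and so $(|\xi|+|\eta|)^2=e^{G(x)}$.

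Fix such a choice for $x=p(\cdot,B)$, and let $e,e'$ be the unit vectors along $\xi,\eta$, with $e'=0$ if $\eta=0$. The linear form $\lambda(y)=e\cdot y-\mathrm i\,e'\cdot y$ satisfies $|\lambda(y)|\le|y|$ for real $y$. Hence $|\lambda(\sqrt x)|^2\le e^{G(x)}$ for every $x$ summing to one and every choice of roots. Equality holds for the chosen roots of $p(\cdot,B)$.

Let $f_d(x)$ be the average of $\lambda(\sqrt x)^{2d}$ over all $2^{|B|}$ choices of signs. Odd powers cancel, so $f_d$ is a homogeneous polynomial of degree $d$, and

$$|f_d(x)|\le e^{dG(x)}\qquad\text{when }\textstyle\sum_ix_i=1.\tag{2}$$

Take $m$ such that $d=\alpha_Bm$ is an integer, and expand

$$\Big(\sum_iy_i\Big)^{m-d}f_d(y)=\sum_{k:\ \sum k_i=m}\gamma_k\frac{m!}{\prod_ik_i!}\prod_iy_i^{k_i}.\tag{3}$$

Let $g_B$ equal $\gamma_k$ when $k$ is the vector of win counts in the $m$ plays of $B$. Under winning probabilities $x$, its expectation is $f_d(x)$.

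To bound $\gamma_k$, consider the torus $|y_i|=k_i/m$. Where $\sum_iy_i\ne0$, the vector $x=y/\sum_iy_i$ has $\cosh G(x)=1/|\sum_iy_i|$. By (2) and continuity, the modulus of (3) on this torus is at most $2^{m\alpha_B^2}$, because

$$\sup_{G\ge0}(\alpha G-\log\cosh G)=\sum_{j\ge1}\frac{\alpha^{2j}}{2j(2j-1)}\le\alpha^2\log2\qquad(0\le\alpha\le1).$$

We also have $(m!/\prod_ik_i!)\prod_i(k_i/m)^{k_i}\ge(m+1)^{-n}$ (Cover and Thomas, 2006, Theorem 11.1.4). Cauchy's coefficient estimate now gives $|\gamma_k|\le(m+1)^n2^{m\alpha_B^2}$.

Finally, take $g=\prod_Bg_B$ and $m=Ka$, where $K$ is a common denominator of the $\alpha_B$. The first conclusion follows from (2), since $G$ vanishes on real probability vectors. The third holds for all large $a$.

For the second, $\mathbb E_pg$ is the average of $\mu^a$ over a fixed finite list of complex numbers $\mu$, one for each choice of signs in all contests. Their largest modulus is $\exp(K\sum_B\alpha_BG_B(p))$. The generating function $\sum_\mu(1-\mu\zeta)^{-1}$ has a pole at $1/\mu$ for each nonzero $\mu$, so $\limsup_a|\mathbb E_pg|^{1/a}$ equals this largest modulus. The second conclusion therefore holds for infinitely many $a$. □

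**Theorem 2** *For every schedule, $\lim_{m\to\infty}\beta_m^{1/m}=e^{-\Gamma}$.*

*Proof:* If $\Gamma=\infty$, then $\beta_m=0$. If $\Gamma=0$, Theorem 1 and the rule $h=0$ give $\frac12\le\beta_m\le1$. In the remaining case every pair meets.

Take $1<R<e^\Gamma$ and $Q=2^{-b}$. By continuity, $\sum_BG_B(p)\ge\Gamma$ for $p\in\mathscr P$. Lemma 4 with all $\alpha_B=1$ gives $|\mathbb E_pg|\ge e^{m(\Gamma-\varepsilon)}$ and $w(g)\le\max\{R^m,e^{m\varepsilon}\}$. Taking $\varepsilon$ small shows that $(R,Q)$ is separating.

With the functions of Lemma 3 and seasons $x_1,\dots,x_m$, define

$$h=\sum_\omega s^\omega(x_1)\sum_{k<m}g_{\omega,k}(x_2,\dots,x_{k+1}).$$

By (1),

$$\mathbb E_vh-v=-v\sum_\omega\tau_\omega(v)\sum_{k\ge m}\mathbb E_vg_{\omega,k}=O(R^{-m}).$$

Let $R\uparrow e^\Gamma$ and combine this with Theorem 1. □

### 3.3. *Making the scores proper*

The rule just constructed may report large or negative numbers. When $Q>1$, we can avoid this at no cost in the exponent.

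**Lemma 5** *Suppose that every pair meets and $(R,Q)$ is separating with $Q>1$. There are an integer $L$ and functions $h_*:\Omega^L\to\mathbb R^n$ and $h_k:\Omega^{L+k}\to\mathbb R^n$, $k\ge0$, such that:*

1. *$\mathbb E_vh_*+\sum_k\mathbb E_vh_k=v$ and $\sum_kR^k\sup_v\|\mathbb E_vh_k\|_1<\infty$.*
2. *The coordinates of $h_*$ sum to one, and those of each $h_k$ sum to zero.*
3. *$\sum_kQ^k|h_{k,i}|\le h_{*,i}$ for every team $i$ and every sequence of seasons.*

*Proof:* Put $s=\delta\sum_\omega s^\omega$, with $\delta>0$ small enough that $\|s\|_1\le1$ everywhere. Let $\sigma$ be the smallest positive value taken by any coordinate of $s$. Lemma 2 gives $\|s\|_1\ge\sigma$ everywhere and $\mathbb E_vs=(\mathbb E_v\|s\|_1)v$.

Write $\hat s=s/\|s\|_1$ and $J_l=\prod_{j\le l}(1-\|s(x_j)\|_1)$. For $K\ge1$ and $L=K+2$, define

$$h_*=\sum_{l=1}^KJ_{l-1}s(x_l)+J_K\hat s(x_{K+1}),$$

$$h_k=J_K\sum_\omega\Big[s^\omega(x_L)-\|s^\omega(x_L)\|_1\,\hat s(x_{K+1})\Big]g_{\omega,k}(x_{L+1},\dots,x_{L+k}).$$

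Property 2 holds by telescoping. Independence and (1) give

$$\mathbb E_vh_*=(1-\mathbb E_vJ_K)v+(\mathbb E_vJ_K)\mathbb E_v\hat s,\qquad \sum_k\mathbb E_vh_k=(\mathbb E_vJ_K)(v-\mathbb E_v\hat s).$$

Together with the summability of the weights, this proves Property 1.

Now average all these functions over the orderings of the first $L$ seasons, which preserves both properties. If $s_i(x_l)=0$ for all $l\le L$, every $i$th coordinate vanishes. Otherwise $h_{*,i}\ge\sigma/L$, since a season with $s_i>0$ comes first in at least a fraction $1/L$ of the orderings. On the other hand, $\sum_kQ^k|h_{k,i}|\le C(1-\sigma)^K$ with $C$ independent of $K$. Property 3 follows for large $K$. □

## 4. APPLICATIONS

### 4.1. *Feeling thermometers and other incomplete schedules*

In Schnakenberg and Penn's survey application, House candidates from different districts are never rated by the same respondent. They are linked through national figures, which is enough to identify their scores. But Lemma 1 gives $\Gamma=0$, so every rule has worst-case bias at least $1/2$, however many respondents there are. This is compatible with consistency at each fixed $v$. The worst case involves two candidates who dwarf the figures that link them.

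### 4.2. *Round robins*

A *round robin* is a schedule with single entries in which each pair of teams meets exactly once and no contest contains all teams. The contests may have different sizes. Write $\Gamma_0=\log(17+12\sqrt2)=3.5254\ldots$.

The next lemma reduces the complex minimization that defines $\Gamma$ to the division of a unit among the contests.

**Lemma 6** *Let $\psi(y)=2\operatorname{artanh}\sqrt y$ and $\phi(G)=\min\{G,\frac43G^2\}$. In a round robin, for each $z\in Z$ there are $y_B\in[0,1)$ with $\sum_By_B=1$ and $G_B(z)\ge\psi(y_B)$. Moreover, $\sum_B\phi(G_B(z))\ge\Gamma_0$.*

*Proof:* Put $r_i=|z_i|$ and scale so that $\sum_ir_i=1$. Define

$$y_B=r(B)^2-|z(B)|^2=\sum_{\{i,j\}\subseteq B}2\big(r_ir_j-\operatorname{Re}z_i\bar z_j\big).$$

Each pair occurs once, so $\sum_By_B=(\sum_ir_i)^2-|\sum_iz_i|^2=1$. Since $z(B)=-\sum_{i\notin B}z_i$, we also have $r(B)+|z(B)|\le1$. Therefore

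$$y_B\le\frac{r(B)-|z(B)|}{r(B)+|z(B)|}=\tanh^2\frac{G_B(z)}2,$$

which proves the first claim.

As $\phi$ is increasing, it remains to prove $\sum_B\phi(\psi(y_B))\ge\Gamma_0=2\psi(1/2)$. We have $\psi(y)\ge2\sqrt y$ and $\psi'(y)=1/(\sqrt y(1-y))$. Thus $y\psi'(y)\le\psi(y)$ on $(0,1/2]$, so $\psi(y)/y$ decreases there. It follows that

$$\phi(\psi(y))\ge y\min\{\psi(\theta)/\theta,\ 16/3\}\qquad(0\le y\le\theta,\ \ 0<\theta\le1/2).\tag{4}$$

If every $y_B\le1/2$, sum (4) with $\theta=1/2$ and we are done.

Otherwise one $y_B$ equals $1-\theta$ with $0<\theta<1/2$, and the others sum to $\theta$. Since $\phi(G)=G$ for $G\ge3/4$, inequality (4) bounds the total below by

$$\psi(1-\theta)+\min\{\psi(\theta),\ 16\theta/3\}.$$

For the first alternative, put $a=\sqrt\theta+\sqrt{1-\theta}\in(1,\sqrt2]$. Then

$$e^{\psi(\theta)+\psi(1-\theta)}=\left(\frac{a+1}{a-1}\right)^2\ge\left(\frac{\sqrt2+1}{\sqrt2-1}\right)^2=17+12\sqrt2 .$$

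For the second, $\psi$ is convex on $[1/3,1)$, and its tangent at $3/4$ has slope $8/\sqrt3<16/3$. Hence

$$\psi(1-\theta)+16\theta/3\ \ge\ 2\log(2+\sqrt3)+2/\sqrt3\ >\ 3.78\ >\ \Gamma_0.\qquad\square$$

**Theorem 3** *Every round robin has $e^\Gamma=17+12\sqrt2$, so every rule using $m$ seasons has bias at least*

$$\tfrac12\,(17+12\sqrt2)^{-m}.$$

*For each $1<R<17+12\sqrt2$, there are proper rules with bias $O(R^{-m})$ whose coordinates have variance $O(1/m)$.*

*Proof:* Lemma 6 gives $\Gamma\ge\Gamma_0$. For the reverse inequality, take teams $i,j$ and a team $k$ outside the contest in which they meet. The three pairs then meet in three different contests. Set $z_i=z_j=1$, $z_k=-2-(n-3)\varepsilon$, and all other coordinates equal to $\varepsilon$. As $\varepsilon\downarrow0$, the two contests in which $k$ meets $i$ or $j$ have $\cosh G_B\to3$, and all others have $G_B\to0$. Thus $\Gamma\le2\operatorname{arccosh}3=\Gamma_0$. The lower bound on bias is Theorem 1.

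We next show that $(R,Q)$ is separating for $Q=6/5$. Let $p\in\mathscr P$. By Lemma 6 and continuity, there are rational numbers $0\le\alpha_B\le\min\{1,\frac43G_B(p)\}$ with

$$S=\sum_B\alpha_BG_B(p)>\max\{\log R,\,3\}.$$

They satisfy $\log Q+(\log2)\sum_B\alpha_B^2\le0.19+0.93S<S$. Lemma 4 with small $\varepsilon$ now gives $|\mathbb E_pg|>w(g)$.

Apply Lemma 5. For $m\ge L$, the rule $h_*+\sum_{k\le m-L}h_k$ is proper and has bias $O(R^{-m})$. Changing one of the first $L$ seasons changes a coordinate by at most one. Changing season $L+j$ changes it by at most $2Q^{-j}$, by Property 3. These bounds sum to at most $C=L+2/(Q-1)$.

Average the rule over all orderings of the $m$ seasons. It remains proper, its expectation is unchanged, and each season now affects a coordinate by at most $C/m$. The variance of a function of independent variables is at most the sum of the squares of such bounds (Efron and Stein, 1981), which gives $C^2/m$. For $m<L$, use a constant proper rule. □

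No other arrangement of paired contests with single entries does better. If $n\ge3$ and teams $i,j$ meet $b_{ij}$ times, the same choice of $z$ gives $\Gamma\le(b_{ik}+b_{jk})\Gamma_0/2$. Averaging over ordered triples of distinct teams yields $\Gamma\le\Gamma_0\,b/\binom n2$, with equality for repeated round robins.

## 5. RELATIONSHIP TO SEQUENTIAL APPROACHES TO SCORING

Corollary 1 assumes a fixed amount of data. A *sequential rule* reports its scores after a random number $T$ of seasons, and its decision to stop may depend on past results and on independent randomization. The cost of exact unbiasedness is then the chance of a long wait. This cost is governed by a second exponent,

$$\Lambda=\inf_{z\in Z}U(z),\qquad U(z)=\sum_B\log\cosh G_B(z).$$

The proof of Lemma 1 shows that $0<\Lambda<\infty$ when every pair meets and there is no grand contest. The construction below uses random truncation of a series, as in McLeish (2011) and Rhee and Glynn (2015).

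**Theorem 4** *Suppose that every pair meets and there is no grand contest.*

1. *For each $1<Q<e^\Lambda$, there is an unbiased proper sequential rule with $\Pr(T>m)=O(Q^{-m})$. The number $T$ can be drawn before any contest is played.*
2. *Suppose also that all contests are pairs with single entries. If an unbiased sequential rule with bounded reports has $\sup_v\Pr_v(T>m)=O(Q^{-m})$, then $Q\le e^\Lambda$.*

*Proof:* For Part 1, set $R=Q$. Given $p\in\mathscr P$, choose $g:\Omega\to\mathbb C$ of modulus one with $g(\omega)\Pr_p(\omega)=|\Pr_p(\omega)|$. Then

$$\mathbb E_pg=\prod_B\cosh G_B(p)\ge e^\Lambda>Q\ge w(g).$$

Thus $(Q,Q)$ is separating and Lemma 5 applies. Independently draw an integer $M\ge0$ with $\Pr(M\ge k)=Q^{-k}$. Play $T=L+M$ seasons and report $h_*+\sum_{k\le M}Q^kh_k$. Properties 2 and 3 make this rule proper, and Property 1 makes it unbiased.

For Part 2, note that $n\ge3$, and suppose that $Q>e^\Lambda$. For $x\in\Omega^m$, let $c_m(x)$ be the conditional expectation, given $x$, of Team 1's reported score times the indicator of $T=m$. For $z\in D$ we have $|\Pr_z(x)|=e^{mU(z)}\Pr_r(x)$, where $r_i=|z_i|$. Since reports are bounded,

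$$|\mathbb E_zc_m|\le Ce^{mU(z)}\Pr\nolimits_r(T=m)=O\big(e^{mU(z)}Q^{-m}\big).$$

So $H(z)=\sum_m\mathbb E_zc_m$ is holomorphic on the open set $V=\{z\in D:U(z)<\log Q\}$. Unbiasedness gives

$$H(z)\sum_iz_i=z_1\tag{5}$$

for positive real $z$. By the identity theorem, (5) holds throughout the component of $V$ containing these vectors.

Choose $z\in Z\cap V$. Since $n\ge3$, a small perturbation within $Z$ makes its moduli $r_i$ distinct. If $\theta$ is the angle between $z_i$ and $z_j$, then

$$\frac1{\cosh^2G_{\{i,j\}}(z)}=1-\frac{4r_ir_j}{(r_i+r_j)^2}\sin^2\frac\theta2 .$$

Keep the arguments fixed and replace each $r_i$ by $r_i^a$, with $a$ increasing from one. Along this path $U$ does not increase, and it tends to zero uniformly in the arguments. Once $a$ is large, we can rotate all arguments to zero without leaving $V$. Thus (5) holds at our chosen $z$, where it says that $z_1=0$. This contradicts $z\in D$. □

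**Corollary 2** *Every round robin has an unbiased proper sequential rule with $\Pr(T>m)=O(e^{-2m})$. For bounded unbiased rules and tail bounds uniform in $v$, no exponent larger than 2 is valid for all round robins.*

*Proof:* Lemma 6 and convexity give

$$U(z)\ge\sum_B2\operatorname{artanh}y_B\ge2b\operatorname{artanh}(1/b)>2,$$

so Part 1 applies with $Q=e^2$. For the round robin in pairs, $z=(1,\dots,1,-(n-1))$ gives $\Lambda\le(n-1)\log\frac n{n-2}$. This tends to 2 as $n$ grows, and Part 2 completes the proof. □

## 6. CONCLUSIONS AND EXTENSIONS

Schedules fall into three classes. With a grand contest, unbiased scoring is immediate. If some pair never meets, repetition cannot remove worst-case bias. In every other case a fixed number of seasons leaves some bias, and the least possible bias decays with exponent exactly $\Gamma$.

Our general upper bounds are existence results, and we have not controlled how their constants grow with the number of teams. We have shown that proper rules attain the exponent $\Gamma$ for round robins, but have not determined the best exponent for proper rules on other schedules. It also remains open whether $\Lambda$ is the best sequential exponent when contests have more than two teams or unequal entries.

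## A. APPENDIX: AN EXPLICIT RULE FOR THREE TEAMS

For the three-team round robin, a short calculation gives a rule within a factor of four of Theorem 1 for every $m$. The rule need not be proper. Each of the two cyclic results of a season has probability

$$c=\frac{v_1v_2v_3}{(v_1+v_2)(v_1+v_3)(v_2+v_3)}\in(0,1/8].$$

If $W_i$ is the probability that team $i$ wins both of its games, expanding the denominator shows that $v_i=(W_i+c)/(1+c)$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and define coefficients $a_k$ by

$$\sum_{k<m}a_kc^k=\frac1{1+c}\left(1-\frac{T_m(1-16c)}{T_m(17)}\right).$$

The right side is a polynomial because the expression in parentheses vanishes at $c=-1$.

In the first season, give one point to a team that wins both games, or half a point to each team if the result is cyclic. Multiply these points by $\sum_{k<m}a_k2^{-k}I_k$, where $I_0=1$ and $I_k$ indicates that seasons $2,\dots,k+1$ are all cyclic. Team $i$'s expected score is

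$$(W_i+c)\sum_{k<m}a_kc^k=v_i\left(1-\frac{T_m(1-16c)}{T_m(17)}\right).$$

Since $|T_m|\le1$ on $[-1,1]$ and $T_m(17)\ge\frac12(17+12\sqrt2)^m$, we obtain

$$\tfrac12(17+12\sqrt2)^{-m}\le\beta_m\le2(17+12\sqrt2)^{-m}.$$
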